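\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\iSt}{\mathrm{iSt}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\OA}{\mathrm{O}_A}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title{The limits of semidefinite relaxation\\ for trace minimization on the indefinite Stiefel manifold}
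\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $\tr(X^TMX)$ subject to $X^TAX=J$, where $A$ is symmetric and nonsingular, $J$ is a $k\times k$ signature matrix, and $M$ is positive-definite. The minimum is a sum of eigenvalues of the pencil $(M,A)$ and a concave function of $M$. For definite $A$, it is the value of a small semidefinite program. We prove that, apart from an explicit list of inertias, no semidefinite program of any size with data affine in $M$ computes this function, or even approximates it within any constant factor. For the listed inertias, we give exact programs. For $J=I_k$, we also determine the best guarantee that a semidefinite relaxation can have. In particular, if $A$ has more than $k$ positive and at least $k$ negative eigenvalues, then no relaxation improves on the Lagrangian dual bound in the worst case. As applications, we show that the sum of the $k$ smallest of the $n$ positive eigenvalues of a linear response problem, and the sum of the $k$ smallest of $n$ symplectic eigenvalues, have no constant-factor semidefinite approximation whenever $1<k<n$.
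\end{abstract}

\section{Introduction}\label{sec:intro}

Many eigenvalue problems can be written as
\begin{equation}\label{eq:phi}
\phi_{A,J}(M):=\min_{X\in\iSt_{A,J}}\tr(X^TMX),\qquad \iSt_{A,J}:=\{X\in\R^{n\times k}: X^TAX=J\}.
\end{equation}
Here $M$ is symmetric positive-definite (spd), $A$ is symmetric with $p$ positive and $m=n-p$ negative eigenvalues, and $J=\diag(I_{k_p},-I_{k_m})$ with $k_p\le p$, $k_m\le m$, and $k=k_p+k_m\ge1$. The feasible set is not convex. However, the cost is linear in $XX^T$, and $\phi_{A,J}$ is concave. It is therefore natural to look for a convex formulation, and above all for a semidefinite program (SDP).

For the orthogonal Stiefel manifold, i.e., $A=I_n$ and $J=I_k$, such a formulation is classical. By Ky Fan's theorem, \eqref{eq:phi} is the sum of the $k$ smallest eigenvalues of $M$, and this sum equals
\begin{equation}\label{eq:fantope}
\min\{\tr(MP):0\preceq P\preceq I,\ \tr P=k\}=\max\{ks-\tr N: N\succeq0,\ M+N\succeq sI\},
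\end{equation}
see \cite{OW92,Ali95}. This identity is what allows sums of eigenvalues to appear in larger SDPs, either with $M$ as a design variable or with further convex terms in $P$. A congruence extends it to every spd $A$. More generally, the convex hull of any orbit in a polar representation of a compact connected group is described by a linear matrix inequality \cite{KS20}.

For general $A$, the feasible set is the \emph{indefinite Stiefel manifold}. Denote the eigenvalues of the pencil $(M,A)$ by
$\lambda_m^-\le\dots\le\lambda_1^-<0<\lambda_1^+\le\dots\le\lambda_p^+$.
Kova\v{c}-Striko and Veseli\'c \cite{KV95} proved that
\begin{equation}\label{eq:KV}
\phi_{A,J}(M)=\sum_{j=1}^{k_p}\lambda_j^+-\sum_{j=1}^{k_m}\lambda_j^- ;
\end{equation}
see \cite{LLB13,LWZL21} for extensions. With \eqref{eq:KV} as their leading application, Tiep and Son \cite{TS24} developed Riemannian optimization on $\iSt_{A,J}$. Further metrics, retractions, and second-order methods followed in \cite{TAOS25,Sato26,PG26,TS26}, so that much of the Riemannian theory of the definite case now has an indefinite counterpart. We know of no counterpart of \eqref{eq:fantope} in this literature.

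Two related problems have the same form. In the linear response eigenvalue problem (LREVP), one seeks the smallest positive eigenvalues of
$\left[\begin{smallmatrix}0&K\\ M&0\end{smallmatrix}\right]$, here with spd $K$ and $M$. Their partial sums are special values of \eqref{eq:phi}, see \cite{BL12,TS24}. In quantum information theory, the same sums are Uhlmann's partial fidelities \cite{Uhl00}, and the full sum, the fidelity, has a well known SDP \cite{Wat13}. Partial sums of symplectic eigenvalues are likewise minima of a trace, over the symplectic Stiefel manifold \cite{BJ15,SAGS21}.

All these functions are concave and semialgebraic. Helton and Nie \cite{HN09} conjectured that every convex semialgebraic set has a semidefinite representation, and Scheiderer \cite{Sch18} disproved this using cones of nonnegative polynomials. Later counterexamples include separable states \cite{Faw21}, cones of curvature operators \cite{BKM21}, and copositive cones \cite{BKT22,Nis26}. For nonnegative polynomials, separable states, and copositive matrices, membership is NP-hard as the dimension grows. In contrast, evaluating \eqref{eq:KV} takes one Cholesky factorization and one symmetric eigendecomposition. We will show that semidefinite programming nevertheless cannot express it, even approximately.

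To be precise, we call a function $g$ on the spd matrices \emph{semidefinite representable} (sdr) if
\begin{equation}\label{eq:sdr}
g(M)=\sup\{t\in\R:\ \cL(M,t,y)\succeq0\text{ for some }y\}
\end{equation}
for an affine map $\cL$ with values in the real symmetric matrices, where $\sup\emptyset=-\infty$. The size of $\cL$, the number of variables $y$, and the real coefficients are unrestricted, and they may depend on $A$ and $J$. An sdr function $g\le\phi_{A,J}$ is called a \emph{semidefinite bound}. By duality, this notion covers every relaxation in which the set of matrices $XX^T$ is enlarged to the projection of the feasible set of an SDP, see Remark~\ref{rem:primal}.

\paragraph{Contribution and outline}
Our first main result, Theorem~\ref{thm:main}, states that $\phi_{A,J}$ is sdr if and only if
\begin{equation}\label{eq:list}
\min(p,m)\le1,\qquad\text{or}\qquad k_p\in\{0,1,p\}\ \text{ and }\ k_m\in\{0,1,m\}.
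\end{equation}
In all other cases, there is no sdr function $g$ and no $\gamma>0$ with $\gamma\phi_{A,J}\le g\le\phi_{A,J}$. The smallest such case is $A=\diag(I_3,-I_2)$, $J=I_2$. The second main result, Theorem~\ref{thm:optimal}, measures the loss exactly. For $J=I_k$, $k<p$, and $m\ge1$, the best guarantee that a semidefinite bound can give in terms of the eigenvalues is
\begin{equation}\label{eq:psi}
\psi(M):=(\ell-1)\lambda_1^++\sum_{j=1}^{k-\ell+1}\lambda_j^+,\qquad \ell=\min(k,m).
\end{equation}
Thus the first negative eigenvalue of $A$ costs nothing, and each further one replaces the largest remaining term of \eqref{eq:KV} by $\lambda_1^+$.

In section~\ref{sec:sos}, we use the noncompact symmetry group of the manifold to turn an arbitrary semidefinite bound into a sum of squares of a restricted form. In section~\ref{sec:obstruction}, we show that such sums of squares certify no more than Lagrange multipliers do. The exact representations are constructed in section~\ref{sec:exact}, and the main theorems are proved in section~\ref{sec:main}. Section~\ref{sec:appl} treats the LREVP and symplectic eigenvalues.

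\paragraph{Notation}
We write $\SPD(n)$ for the set of $n\times n$ spd matrices, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm of a vector, $e_i$ for the coordinate vectors, and $\adj$ for the adjugate. The group $\OA=\{Q:Q^TAQ=A\}$ acts on $\iSt_{A,J}$ from the left. For $Q\in\OA$, the pencils $(M,A)$ and $(Q^TMQ,A)$ have the same eigenvalues. An \emph{eigenbasis} of $(M,A)$ is a matrix $Y=[y_1^+,\dots,y_p^+,y_1^-,\dots,y_m^-]$ with
\[
Y^TAY=\diag(I_p,-I_m),\qquad Y^TMY=\diag(\lambda_1^+,\dots,\lambda_p^+,-\lambda_1^-,\dots,-\lambda_m^-).
\]
It exists for every $M\in\SPD(n)$. For a linear space $\cU$ of real functions on a set, $\Sigma(\cU)$ is the cone of finite sums of squares of elements of $\cU$.

\section{Semidefinite bounds and sums of squares}\label{sec:sos}

Besides the Tarski--Seidenberg theorem, we use three standard facts, see \cite[Chap.~2]{BCR98} and \cite[Chap.~6]{vdD98}.
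\begin{itemize}
\item[(S1)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] A semialgebraic function $u$ on an open subset of $\R^N$ satisfies $P(x,u(x))=0$ for some nonzero polynomial $P$, and it is continuous outside the zero set of a nonzero polynomial.
\item[(S3)] A semialgebraic function of $T\in[1,\infty)$ is bounded in absolute value by a power of $T$ for large $T$.
\end{itemize}

\begin{lemma}\label{lem:closed}
If $\cU$ is finite-dimensional, then $\Sigma(\cU)$ is closed under pointwise limits of sequences.
\end{lemma}
\begin{proof}
Choose points $x_j$ and a basis $u=(u_i)$ of $\cU$ with $u_i(x_j)=\delta_{ij}$. The elements of $\Sigma(\cU)$ are the functions $u^TQu$ with $Q\succeq0$, and $Q_{ii}$ is the value at $x_i$. Hence the matrices $Q$ of a pointwise convergent sequence are bounded, and a subsequence of them converges.
\end{proof}

The next lemma is the known link between semidefinite representations and sums of squares \cite{GPT13,Sch18,Faw21}. We prove the version we need.

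\begin{lemma}\label{lem:factor}
Let $g$ be a semidefinite bound. There is a finite-dimensional space $\cU$ of semialgebraic functions on $\iSt_{A,J}$ such that $X\mapsto\tr(X^TMX)-t$ belongs to $\Sigma(\cU)$ whenever $M\in\SPD(n)$ and $t\le g(M)$.
\end{lemma}
\begin{proof}
Append to \eqref{eq:sdr} the constraints $M\succeq sI$ and
$\left[\begin{smallmatrix}s&1\\1&s'\end{smallmatrix}\right]\succeq0$, with new variables $s,s'$. Then every feasible point $z=(M,t,y)$ has $M\in\SPD(n)$. We may assume that feasible points exist. Restrict $z$ to their affine hull, and compress $\cL$ to the orthogonal complement of the common kernel of all feasible $\cL(z)$. The feasible set does not change, and now $\cL(z)\succ0$ at a suitable mean of finitely many feasible points.

For $X\in\iSt_{A,J}$, the affine function $z\mapsto\tr(X^TMX)-t$ is nonnegative on the feasible set. Strong duality gives $Q(X)\succeq0$ and $c(X)\ge0$ such that, for all feasible $z$,
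\[
\tr(X^TMX)-t=\tr\bigl(Q(X)\cL(z)\bigr)+c(X)=\|\cL(z)^{1/2}Q(X)^{1/2}\|_F^2+c(X).
\]
By (S1), we can take $Q$ and $c$ semialgebraic. Let $\cU$ be spanned by $1$, $\sqrt c$, and the entries of $Q^{1/2}$. This proves the claim for $t<g(M)$, and Lemma~\ref{lem:closed} gives it for $t=g(M)$.
\end{proof}

\begin{remark}\label{rem:primal}
Let $\mathcal C$ be a \emph{spectrahedral shadow}, i.e., a linear image of the feasible set of an SDP, that contains $XX^T$ for all $X\in\iSt_{A,J}$. As in the last proof, its description can be made strictly feasible. Then $\inf\{\tr(MP):P\in\mathcal C\}$ equals the value of the dual SDP, which has the form \eqref{eq:sdr}. So this relaxation is a semidefinite bound. In particular, every level of a moment hierarchy is covered, whatever valid constraints are added.
\end{remark}

The functions in $\cU$ may be arbitrarily complicated. We will simplify them by moving their singularities to infinity with a subgroup of $\OA$.

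\begin{definition}\label{def:triangular}
A matrix group $\cB$ is \emph{triangular} if, in a suitable basis, it consists of all products
\[
B=D(a)\exp(\xi),\qquad a\in\R_{>0}^r,\quad \xi\in\mathfrak n\cong\R^d.
\]
Here $\mathfrak n$ is a Lie algebra of strictly lower triangular matrices, and $D(a)$ is diagonal with entries among $1,a_i,a_i^{-1}$, every $a_i$ occurring. For an integer $e\ge1$, we denote by
\[
\cR_e=\R[a_1^{\pm1/e},\dots,a_r^{\pm1/e},\xi_1,\dots,\xi_d]
\]
the corresponding algebra of functions on $\cB$.
\end{definition}

The exponential of a nilpotent matrix and the logarithm of a unipotent matrix are polynomials. Hence $\cR_1$ is generated by the entries of $B$ and the reciprocals of its diagonal entries. Moreover, each $\cR_e$ is invariant under translations and under $B\mapsto B^{-1}$.

\begin{proposition}\label{prop:limit}
Let $g$ be a semidefinite bound, $\cB\subset\OA$ a triangular group, $\bar X\in\iSt_{A,J}$, and $\gamma\in\R$. Let $\bar M$ be the limit of a sequence $M_\nu\in\SPD(n)$ such that $g(B^TM_\nu B)\ge\gamma$ for all $\nu$ and all $B\in\cB$. Then
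\[
f(B):=\tr(\bar X^TB^T\bar MB\bar X)-\gamma
\]
belongs to $\Sigma(\cR_e)$ for some $e$.
\end{proposition}
\begin{proof}
Let $u(B)$ be the vector of values at $B\bar X$ of a basis of the space $\cU$ from Lemma~\ref{lem:factor}. For $C\in\cB$, apply that lemma to $C^{-T}M_\nu C^{-1}$, let $\nu\to\infty$ using Lemma~\ref{lem:closed}, and evaluate at $X=CB\bar X$. This gives a matrix $Q\succeq0$, depending on $C$, such that
\begin{equation}\label{eq:gram}
f(B)=u(CB)^TQ\,u(CB)\qquad\text{for all }B\in\cB.
\end{equation}
By (S2), each $u_i$ satisfies $P_i(B,u_i(B))=0$ for a nonzero squarefree polynomial $P_i$ in $(a,\xi,y)$. It has positive degree and nonzero discriminant with respect to $y$. Choose a nonzero polynomial $\Delta(B)$ in $(a,\xi)$ that is divisible by the leading coefficients and discriminants of all $P_i$ and vanishes at all discontinuities of $u$. Put $\Delta_C(B)=\Delta(CB)$.

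\emph{Step 1: a limit of the $\Delta_C$ is a monomial.}
The functions $\Delta_C$ span a finite-dimensional subspace of $\cR_1$. Fix a Euclidean norm on it, and let $\mathcal K_0$ be the closure of $\{\Delta_C/\|\Delta_C\|:C\in\cB\}$. The group acts on this compact set by left translation followed by normalization.

Since $\mathfrak n$ is nilpotent, the Lie algebra of $\cB$ has a basis $\eta_1,\dots,\eta_{d+r}$ in which each $\eta_i$ normalizes the span of its predecessors, the first $d$ elements lie in $\mathfrak n$, and the others are diagonal. Let $\mathcal K_i$ be the set of points of $\mathcal K_0$ fixed by the one-parameter groups of $\eta_1,\dots,\eta_i$. Then $\mathcal K_{i-1}$ is compact and invariant under $\exp(s\eta_i)$. For $\chi\in\mathcal K_{i-1}$, the vector-valued function $s\mapsto\chi(\exp(s\eta_i)\,\cdot)$ is a polynomial or a finite sum of real exponentials. After normalization it therefore converges as $s\to\infty$, and the limit lies in $\mathcal K_i$. By induction, $\mathcal K_0$ contains a point $\chi$ fixed by $\cB$.

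Thus $\chi(CB)=c(C)\chi(B)$ for certain scalars $c(C)$, which implies $\chi(B)\chi(B^{-1})=\chi(I)^2\ne0$. So $\chi$ is a unit of $\cR_1$, i.e., a nonzero multiple of a Laurent monomial in $a$.

By (S1), there are semialgebraic functions $C(T)\in\cB$ and $Q(T)\succeq0$ of $T\ge1$ that satisfy \eqref{eq:gram} and
\begin{equation}\label{eq:close}
\bigl\|\Delta_{C(T)}/\|\Delta_{C(T)}\|-\chi\bigr\|\le1/T .
\end{equation}
By (S3), $C(T)^{\pm1}$, $Q(T)$, and $\|\Delta_{C(T)}\|^{-1}$ are bounded by a power of $T$ for large $T$.

\emph{Step 2: holomorphic extension.}
Let $e=(\max_i\deg_yP_i)!$, substitute $a_i=\rho_i^e$, and set
\[
\Omega_T=\{(\rho,\xi)\in\mathbb C^{r+d}:\ T^{-\varepsilon}<|\rho_i|<T^{\varepsilon},\ |\xi_j|<T^\varepsilon\text{ for all }i,j\}.
\]
Only finitely many monomials occur in \eqref{eq:close}. Hence, for a fixed small $\varepsilon>0$ and all large $T$, we have $|\Delta_{C(T)}|\ge\frac12\|\Delta_{C(T)}\|\,|\chi|$ on $\Omega_T$. So $1/\Delta_{C(T)}$ is bounded on $\Omega_T$ by a power of $T$. The same is true of the coefficients of $P_i(C(T)B,\cdot)$. It is also true of the reciprocal of the leading coefficient, because that coefficient divides $\Delta$.

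Consequently, the roots of $P_i(C(T)B,\cdot)$ are simple, locally holomorphic, and bounded by a power of $T$ on $\Omega_T$. They are also single-valued. Indeed, the fundamental group of $\Omega_T$ is generated by circles in the variables $\rho_j$. Each of them runs $e$ times through a circle in $a_j$, and the $e$-th power of any permutation of the roots is the identity.

The part of $\Omega_T$ with positive $\rho$ and real $\xi$ is connected, and $u_i(C(T)B)$ is continuous there. So it coincides with one of the roots. It follows that
\[
h_T(B):=Q(T)^{1/2}u(C(T)B)
\]
extends holomorphically to $\Omega_T$, with $|h_T|\le T^\mu$ for some $\mu$ independent of $T$.

\emph{Step 3: truncation.}
Expand $h_T$ in the monomials $\rho^\alpha\xi^\beta$, where $\alpha\in\mathbb Z^r$ and $\beta\in\mathbb Z_{\ge0}^d$. The coefficients are real. By Cauchy's estimates, a coefficient of order $q=\sum_i|\alpha_i|+\sum_j\beta_j$ has norm at most $T^{\mu-\varepsilon q}$. Fix $N>\mu/\varepsilon$, and let $\tilde h_T$ be the sum of the terms of order at most $N$. At each fixed $B\in\cB$, we then have $h_T(B)-\tilde h_T(B)\to0$ as $T\to\infty$, while $|h_T(B)|^2=f(B)$. Hence $|\tilde h_T|^2\to f$ pointwise. The components of $\tilde h_T$ lie in a fixed finite-dimensional subspace of $\cR_e$, so Lemma~\ref{lem:closed} completes the proof.
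\end{proof}

\begin{remark}
Using all translates of one polynomial is the idea behind the counterexamples in \cite{Sch18}. For the group of positive diagonal matrices, sums of squares with fractional exponents appear in \cite[Thm.~3.15]{BKT22}. Step 1 is the usual fixed point argument for real triangular groups. We need translations and scalings together.
\end{remark}

\section{An obstruction on the indefinite Stiefel manifold}\label{sec:obstruction}

We now study $\Sigma(\cR_e)$ for a model problem. Let $J_0=\diag(I_{\ell_p},-I_{\ell_m})$ have size $\ell\ge1$. Let either $D=\diag(1,-1)$, or $D=1$ and $J_0=I_\ell$. Set
\begin{equation}\label{eq:model}
A_0=\begin{bmatrix}0&0&I_\ell\\0&D&0\\I_\ell&0&0\end{bmatrix},\qquad
X_0=\begin{bmatrix}I_\ell\\0\\ \frac12J_0\end{bmatrix}\in\iSt_{A_0,J_0}.
\end{equation}
Let $\cB_0$ be the group of all block lower triangular matrices in $\mathrm O_{A_0}$ with diagonal blocks $R$, $I$, $R^{-T}$, where $R$ is upper triangular with positive diagonal. These matrices become lower triangular when the order of the first $\ell$ coordinates is reversed. Those with unit diagonal form a real unipotent algebraic group, which is the exponential of its Lie algebra. So $\cB_0$ is triangular, with $a_i=R_{ii}$.

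\begin{proposition}\label{prop:key}
Let $N$ be a symmetric matrix of the same size as $A_0$. If the function $\tr(X_0^TB^TNBX_0)-\gamma$ on $\cB_0$ belongs to $\Sigma(\cR_e)$ for some $e$, then
\[
\gamma\le\ell_pN_{\ell+1,\ell+1}+\ell_mN_{\ell+2,\ell+2}.
\]
\end{proposition}
\begin{proof}
Let $R$ be upper triangular with positive diagonal, and suppose that $R^TW+W^TR+V^TDV=J_0$. Block multiplication shows that
\begin{equation}\label{eq:section}
B=\begin{bmatrix}R&0&0\\V&I&0\\W-\frac12R^{-T}J_0&-R^{-T}V^TD&R^{-T}\end{bmatrix}\in\cB_0,\qquad
BX_0=X:=\begin{bmatrix}R\\V\\W\end{bmatrix}.
\end{equation}
We will homogenize the resulting sum of squares and show that it has no denominators.

Let $\mathcal P$ be the real polynomial ring in variables $\rho_0,\dots,\rho_\ell$ of degree $1$ and variables $R_{ij}$ ($i<j$), $V_{ij}$, $W_{ij}$ of degree $e$. Put $R_{ii}=\rho_i^e$ and
\[
E=R^TW+W^TR+V^TDV-\rho_0^{2e}J_0.
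\]
The entries of $E$ are homogeneous of degree $2e$. Let $\cS$ be the quotient of $\mathcal P$ by the ideal they generate, and let $\cS'=\cS[\rho_0^{-1},\dots,\rho_\ell^{-1}]$. In $\cS'$, the matrix $R$ is invertible, and the relations merely prescribe the symmetric part of $R^TW$. Hence $\cS'$ is the ring of Laurent polynomials in $\rho$ that are polynomial in the $R_{ij}$ with $i<j$, in $V$, and in the skew-symmetric part of $R^TW$. In particular, an identity holds in $\cS'$ if it holds at all real points with $\rho>0$. Applying \eqref{eq:section} to $X/\rho_0^e$ and using the hypothesis, we obtain
\begin{equation}\label{eq:homog}
F:=\tr(X^TNX)-\gamma\rho_0^{2e}=\sum_\nu h_\nu^2\qquad\text{in }\cS',
\end{equation}
where each $h_\nu$ is homogeneous of degree $e$.

\emph{Step 1: $\cS$ is a free module over $\R[\rho_0,\dots,\rho_\ell]$.}
Let $c=3\ell^2$. Give the variables $\rho_i$, $V_{ai}$, $R_{aj}$ ($a<j$), and $W_{ai}$ the weights
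\[
0,\qquad c,\qquad c-a^2+2aj,\qquad c-2ai,
\]
respectively. Order monomials by weight, breaking ties lexicographically with the $V_{1i}$ first. For $i\le j$,
\[
E_{ij}=\sum_{a\le i}R_{ai}W_{aj}+\sum_{a\le j}R_{aj}W_{ai}+(V^TDV)_{ij}-\rho_0^{2e}(J_0)_{ij}.
\]
Terms containing a variable $\rho$ have weight less than $c$, and terms in $V$ have weight $2c$. The other terms of the first sum have weight $2c-a^2-2a(j-i)<2c$. Those of the second sum have weight $2c+(j-i)^2-(a-j+i)^2$. So the leading monomial of $E_{ii}$ is $V_{1i}^2$, and that of $E_{ij}$ with $i<j$ is $R_{j-i,j}W_{j-i,i}$.

These monomials are pairwise coprime. By Buchberger's criterion, the $E_{ij}$ form a Gr\"obner basis \cite[Chap.~2]{CLO15}. No leading monomial contains a variable $\rho$. Therefore the monomials in the other variables that are not divisible by a leading monomial form a basis of $\cS$ over $\R[\rho]$. Each element of $\cS'$ has a unique expansion in this basis, with Laurent polynomials in $\rho$ as coefficients.

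\emph{Step 2: a sum of squares in $\cS_i:=\cS[\rho_j^{-1}:j\ne i]/(\rho_i)$ vanishes only if every term does.}
It suffices to show that an element of $\cS_i$ vanishing at all real points is zero. For $i=0$, the matrix $R$ is invertible, and the argument used for $\cS'$ applies.

Let $i\ge1$. Now $R_{ii}=0$, and the other diagonal entries of $R$ are units. Row and column operations give invertible matrices $L$ and $U$, over the ring generated by the $\rho_j^{\pm1}$ with $j\ne i$ and the entries of $R$, such that $LRU=\Pi:=I-e_ie_i^T$. Take $\tilde W=L^{-T}WU$ and $\tilde V=VU$ as new variables. The relations become
\[
U^TEU=\Pi\tilde W+\tilde W^T\Pi+\tilde V^TD\tilde V-\rho_0^{2e}U^TJ_0U=0.
\]
Every entry on or above the diagonal, other than the $(i,i)$ entry, eliminates a separate entry of $\tilde W$. With $u=Ue_i$, the remaining relation is $\tilde V_{1i}^2=q$, where
\[
q=\rho_0^{2e}|u|^2\quad\text{if }D=1,\qquad q=\tilde V_{2i}^2+\rho_0^{2e}u^TJ_0u\quad\text{otherwise}.
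\]
Thus each element of $\cS_i$ has the form $\alpha+\beta\tilde V_{1i}$, where $\alpha$ and $\beta$ are Laurent polynomials in the remaining independent variables. In both cases, $q>0$ on a nonempty open set of real values of these variables. If $\alpha\pm\beta\sqrt q=0$ on that set, then $\alpha=\beta=0$, as required.

\emph{Step 3: all $h_\nu$ belong to $\cS$.}
Suppose that the smallest exponent of some $\rho_i$ in the expansions of the $h_\nu$ is $-s<0$. By Step 1, the elements $\rho_i^sh_\nu$ lie in $\cS[\rho_j^{-1}:j\ne i]$, and their images in $\cS_i$ are not all zero. By \eqref{eq:homog}, their squares sum to $\rho_i^{2s}F$, whose image is zero. This contradicts Step 2.

\emph{Step 4: averaging.}
We can now represent each $h_\nu$ by a homogeneous polynomial of degree $e$. Then $F-\sum h_\nu^2$ has degree $2e$ and lies in the ideal of the $E_{ij}$. So there is a \emph{constant} symmetric matrix $\Lambda$ with
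\[
F=\sum_\nu h_\nu^2+\tr(\Lambda E)\qquad\text{in }\mathcal P.
\]
Put $\rho_0=1$, $\rho_1=\dots=\rho_\ell=0$, and $R=W=0$. Let the $i$-th column of $V$ be $\sigma_ie_1$ for $i\le\ell_p$ and $\sigma_ie_2$ for $i>\ell_p$, where $\sigma_i=\pm1$. Over all choices of signs, the mean of $E=V^TDV-J_0$ is zero. Hence the mean of $F$, which is $\ell_pN_{\ell+1,\ell+1}+\ell_mN_{\ell+2,\ell+2}-\gamma$, is nonnegative.
\end{proof}

\section{Exact semidefinite representations}\label{sec:exact}

By \eqref{eq:KV}, we have
\begin{equation}\label{eq:split}
\phi_{A,J}=\phi_{A,I_{k_p}}+\phi_{-A,I_{k_m}},
\end{equation}
where a term with no columns is zero. Sums of finite-valued sdr functions are sdr, so it is enough to consider $J=I_k$. Three cases are elementary.

\begin{lemma}\label{lem:easy}
The function $\phi_{A,I_k}$ is sdr if $k=1$, if $k=p$, or if $m=0$.
\end{lemma}
\begin{proof}
Passing to an eigenbasis shows that
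\[
\lambda_1^+=\max\{t:M-tA\succeq0\},\qquad \sum_{j=1}^p\lambda_j^+=\max\{\tr(A^{-1}N):0\preceq N\preceq M\}.
\]
For $m=0$, apply \eqref{eq:fantope} to $A^{-1/2}MA^{-1/2}$.
\end{proof}

The remaining case is $m=1$. After a congruence, $A=\diag(I_p,-1)$. Call a matrix \emph{reduced} if its last row vanishes outside the first column. Every matrix can be made reduced by an orthogonal transformation from the right.

\begin{lemma}\label{lem:lorentz}
Let $A=\diag(I_p,-1)$, $2\le k,\ell\le p$, and $j:=k+\ell-p\ge1$. For every $Y\in\iSt_{A,I_\ell}$, the function $\|Y^TAX\|_F^2-j$ agrees, on the reduced $X\in\iSt_{A,I_k}$, with a sum of squares of polynomials in $X$. Their degrees are bounded in terms of $p$ alone.
\end{lemma}
\begin{proof}
In this proof, ``sos'' means a sum of squares of this kind. Write $[P]_i$ for the coefficient of $z^i$ in a polynomial $P(z)$. Set
\[
T=Y^TAX,\qquad s=z-1,\qquad P(z)=\det(I_k+sT^TT).
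\]
Since $P(1)=1$ and $P'(1)=\|T\|_F^2$, we have $\|T\|_F^2-j=\sum_i(i-j)[P]_i$.

Complete $Y$ to an $A$-orthonormal basis. This gives $I_k=X^TAX=T^TT+C^TC-dd^T$, where $C$ has $p-\ell=k-j$ rows, $d$ is a vector, and both are linear in $X$. So $P(z)=\det(zT^TT+C^TC-dd^T)$. In the Cauchy--Binet expansion, each term uses $k$ of the rows of $T$, $C$, and $d^T$, and hence at least $j-1$ rows of $T$. A term with exactly $j-1$ such rows also uses $d^T$, so it is the negative of a square. Therefore $-[P]_{j-1}$ is sos, and
\[
\|T\|_F^2-j=-[P]_{j-1}+\mathcal E(P),\qquad \mathcal E(P):=\sum_{i>j}(i-j)[P]_i.
\]
It remains to show that $\mathcal E(P)$ is sos. Note that, for every polynomial $Q(z)$,
\begin{equation}\label{eq:diff}
\mathcal E(sQ)=\sum_{i\ge j}[Q]_i,\qquad \mathcal E(s^2Q)=[Q]_{j-1}.
\end{equation}

We may assume that $Y$ is reduced. Deleting the first columns of $X$ and $Y$ then leaves matrices $X'$ and $Y'$ with orthonormal columns in the Euclidean sense. Partition
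\[
T=\begin{bmatrix}\tau&b^T\\c&T_0\end{bmatrix},\qquad T_0=Y'^TX',\qquad v=\begin{bmatrix}\tau\\b\end{bmatrix},\qquad q=T_0^Tc.
\]
With $S=(I-Y'Y'^T)X'$ and $\hat S=(I-X'X'^T)Y'$, we have
\[
K:=I+sT_0^TT_0=zT_0^TT_0+S^TS,\qquad \hat K:=I+sT_0T_0^T=zT_0T_0^T+\hat S^T\hat S.
\]
Both matrices are invertible for $z>0$. Put $\kappa=\det K=\det\hat K$ and
\[
\alpha=b^TK^{-1}b,\quad \beta=b^TK^{-1}q,\quad \delta=q^TK^{-1}q,\quad \eta=|c|^2-s\delta=c^T\hat K^{-1}c .
\]
Taking Schur complements gives, for all scalars $x$ and $y$,
\begin{equation}\label{eq:schur}
v^T\adj\begin{bmatrix}x&yq^T\\yq&K\end{bmatrix}v=\kappa\bigl((x-y^2\delta)\alpha+(\tau-y\beta)^2\bigr).
\end{equation}
For $(x,y)=(1+s|c|^2,s)$, the block matrix in \eqref{eq:schur} is $I+sT^TT-svv^T$, and its determinant is $\kappa(1+s\eta)$. The formula for the determinant of a rank-one update yields
\begin{equation}\label{eq:P}
P=\kappa+s\kappa(\alpha+\eta+\tau^2)+s^2Q,\qquad Q:=\kappa(\alpha\eta-2\tau\beta+s\beta^2).
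\end{equation}
For $(x,y)=(z|c|^2,z)$, the block matrix is $H:=z[c,T_0]^T[c,T_0]+[0,S]^T[0,S]$. Set $G_1=v^T\adj(H)v$ and $G_2=\kappa(\alpha\delta-\beta^2)$. Then \eqref{eq:schur} gives
\begin{equation}\label{eq:Q}
zQ=G_1+zG_2-\tau^2\kappa .
\end{equation}

By the Cauchy--Binet formula, every coefficient with respect to $(z,\varepsilon,\varepsilon')$ of
\[
\det(K+\varepsilon bb^T+\varepsilon'qq^T),\qquad \det(\hat K+\varepsilon cc^T),\qquad \det(H+\varepsilon vv^T)
\]
is sos. Expanding in $\varepsilon$ and $\varepsilon'$, we see that $\kappa$, $\kappa\alpha$, $G_2$, $\kappa\eta$, and $G_1$ are polynomials in $z$ with sos coefficients. By \eqref{eq:P} and \eqref{eq:Q}, both $s^2Q$ and $zQ$ are polynomials in $z$, and thus so is $Q$. Combining \eqref{eq:diff}, \eqref{eq:P}, and \eqref{eq:Q}, we arrive at
\[
\mathcal E(P)=\sum_{i>j}(i-j+\tau^2)[\kappa]_i+\sum_{i\ge j}[\kappa\alpha+\kappa\eta]_i+[G_1+zG_2]_j,
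\]
which is sos. Every polynomial that has been squared is a minor of order at most $p$ of a matrix with entries of degree at most two, possibly multiplied by $\tau$ and a constant. This gives the degree bound.
\end{proof}

\begin{proposition}\label{prop:lorentz}
If $m=1$, then $\phi_{A,I_k}$ is sdr for all $1\le k\le p$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:easy}, we may assume $2\le k<p$. Given $M\in\SPD(n)$, take an eigenbasis, and set $Y_i=[y_i^+,\dots,y_p^+]$ and $\lambda_0^+=0$. Summation by parts and \eqref{eq:KV} give
\begin{multline*}
\tr(X^TMX)-\phi_{A,I_k}(M)\\
=-\lambda_1^-|X^TAy_1^-|^2+\sum_{i=1}^p(\lambda_i^+-\lambda_{i-1}^+)\bigl(\|Y_i^TAX\|_F^2-\max(k-i+1,0)\bigr).
\end{multline*}
By Lemma~\ref{lem:lorentz} with $\ell=p-i+1$, the right-hand side lies in $\Sigma(\cU)$, where $\cU$ is a fixed finite-dimensional space of polynomial functions on the reduced points, containing the constants. The minimum in \eqref{eq:phi} is attained at a reduced point. Hence, for a basis $u$ of $\cU$,
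\[
\phi_{A,I_k}(M)=\max\{t:\ \tr(X^TMX)-t=u(X)^TQu(X)\text{ for all reduced }X\in\iSt_{A,I_k},\ Q\succeq0\}.
\]
The identity of functions amounts to finitely many linear equations in $(M,t,Q)$. So this has the form \eqref{eq:sdr}.
\end{proof}

\section{The classification and the optimal bound}\label{sec:main}

We can now prove the two main results.

\begin{theorem}\label{thm:main}
The following statements are equivalent:
\begin{itemize}
\item[i)] $\phi_{A,J}$ is sdr;
\item[ii)] there are an sdr function $g$ and $\gamma>0$ with $\gamma\phi_{A,J}\le g\le\phi_{A,J}$ on $\SPD(n)$;
\item[iii)] the inertias of $A$ and $J$ satisfy \eqref{eq:list}.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:split}, Lemma~\ref{lem:easy}, and Proposition~\ref{prop:lorentz}, iii) implies i). Clearly i) implies ii). Suppose that ii) holds and iii) fails. Replacing $(A,J)$ by $(-A,-J)$ and reordering columns if necessary, we have $m\ge2$ and $2\le k_p\le p-1$. After a congruence,
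\[
A=\diag(A_0,I_{p-3},-I_{m-2}),
\]
where $A_0$ is the $5\times5$ matrix \eqref{eq:model} with $\ell=2$ and $D=1$. Let $\cB_0$ act on the first block and fix the others. Below, vectors of $\R^5$ are padded with zeros.

Let $Y$ consist of the two columns of $X_0$ and $p-k_p-1$ coordinate vectors of the second block. Complete it to an $A$-orthonormal basis $\hat Y$, and set
\[
\bar M=AYY^TA,\qquad M_\nu=\bar M+\nu^{-1}A\hat Y\hat Y^TA\in\SPD(n).
\]
The pencil $(M_\nu,A)$ has $k_p-1$ positive eigenvalues equal to $1/\nu$, and its other positive eigenvalues equal $1+1/\nu$. Hence $g(B^TM_\nu B)\ge\gamma\phi_{A,J}(M_\nu)\ge\gamma$ for all $B\in\cB_0$.

Next, let $Z$ consist of the first $2+\min(k_m,2)$ columns of the $5\times4$ matrix
\[
\begin{bmatrix}I_2&I_2\\0&0\\ \frac12I_2&-\frac12I_2\end{bmatrix},
\]
whose Gram matrix with respect to $A_0$ is $\diag(I_2,-I_2)$. Form $\bar X\in\iSt_{A,J}$ from the columns of $Z$, the $k_p-2$ unused coordinate vectors of the second block, and $\max(k_m-2,0)$ coordinate vectors of the third block, in a suitable order. By Proposition~\ref{prop:limit},
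\[
f(B)=\|X_0^TA_0BZ\|_F^2-\gamma
\]
belongs to $\Sigma(\cR_e)$ for some $e$, and hence so does $f(B^{-1})$. Since $A_0B^{-1}=B^TA_0$,
\[
f(B^{-1})=\tr(X_0^TB^TNBX_0)-\gamma,\qquad N=A_0ZZ^TA_0.
\]
The third row of $Z$ vanishes, so $N_{33}=0$. Proposition~\ref{prop:key} now gives $\gamma\le0$, a contradiction.
\end{proof}

In view of Remark~\ref{rem:primal}, the convex set in \eqref{eq:fantope} has in general no semidefinite counterpart.

\begin{corollary}
If \eqref{eq:list} fails, then neither the convex hull of $\{XX^T:X\in\iSt_{A,J}\}$ nor its closure is a spectrahedral shadow.
\end{corollary}

The spd matrices whose pencil has the same eigenvalues as $(M,A)$ are exactly the matrices $Q^TMQ$ with $Q\in\OA$. What a bound $g$ guarantees in terms of these eigenvalues is therefore
\[
\underline g(M):=\inf_{Q\in\OA}g(Q^TMQ).
\]

\begin{theorem}\label{thm:optimal}
Suppose that one of the following holds:
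\begin{itemize}
\item[i)] $J=I_k$, $k<p$, $m\ge1$, and $\psi$ is given by \eqref{eq:psi};
\item[ii)] $J$ is arbitrary, $k<\min(p,m)$, and $\psi(M)=k_p\lambda_1^+-k_m\lambda_1^-$.
\end{itemize}
Then every semidefinite bound $g$ satisfies $\underline g(M)\le\psi(M)$ for every $M\in\SPD(n)$. Moreover, there is a single semidefinite bound for which equality holds for all $M$.
\end{theorem}
\begin{proof}
Fix $M$, an eigenbasis, and a real number $\gamma\le\underline g(M)$.

In case i), let $\ell=\min(k,m)$, and let $\mathcal W$ be spanned by
\[
y_1^+,\qquad y_{k-\ell+2}^+,\dots,y_{k+1}^+,\qquad y_1^-,\dots,y_\ell^-.
\]
The last $2\ell$ vectors span a subspace of inertia $(\ell,\ell)$. So $\mathcal W$ has a basis, with middle vector $y_1^+$, in which the form $A$ is the matrix $A_0$ of \eqref{eq:model} with $D=1$. Let $N$ represent the form $M$ in this basis, so that $N_{\ell+1,\ell+1}=\lambda_1^+$. Let $\cB_0$ act on $\mathcal W$ and fix the other eigenvectors, and put $\bar X=[X_0,y_2^+,\dots,y_{k-\ell+1}^+]$. Proposition~\ref{prop:limit}, with $M_\nu=M$, shows that
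\[
\tr(X_0^TB^TNBX_0)+\sum_{j=2}^{k-\ell+1}\lambda_j^+-\gamma\in\Sigma(\cR_e).
\]
Proposition~\ref{prop:key} gives $\gamma\le\ell\lambda_1^++\sum_{j=2}^{k-\ell+1}\lambda_j^+=\psi(M)$.

In case ii), let $\mathcal W$ be spanned by $y_1^\pm,\dots,y_{k+1}^\pm$. Use the model with $J_0=J$, $D=\diag(1,-1)$, and middle vectors $y_1^+,y_1^-$, and take $\bar X=X_0$. The same two propositions give $\gamma\le k_p\lambda_1^+-k_m\lambda_1^-$.

Since $\psi$ is invariant under $\OA$, it remains to find a semidefinite bound $g_*\ge\psi$. In case ii), and in case i) with $k\le m$, we can take $g_*=\psi$ by Lemma~\ref{lem:easy}. In case i) with $k>m$, fix $Z\in\R^{n\times(p+1)}$ with $A_1:=Z^TAZ=\diag(I_p,-1)$, and define
\[
g_*(M)=(m-1)\lambda_1^++\phi_{A_1,I_{k-m+1}}(Z^TMZ).
\]
This function is sdr by Lemma~\ref{lem:easy} and Proposition~\ref{prop:lorentz}. Its last term is the minimum of the cost over those points of $\iSt_{A,I_{k-m+1}}$ whose columns lie in the range of $Z$. Hence $g_*\ge\psi$.

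To see that $g_*\le\phi_{A,I_k}$, let $X\in\iSt_{A,I_k}$. The range of $Z$ has codimension $m-1$. After an orthogonal transformation from the right, which preserves the cost, $k-m+1$ columns of $X$ therefore lie in that range. Each of the other $m-1$ columns contributes at least $\lambda_1^+$. So $\tr(X^TMX)\ge g_*(M)$.
\end{proof}

\begin{remark}
The Lagrangian $\tr(X^TMX)-\tr(\Lambda(X^TAX-J))$, with symmetric $\Lambda$, is bounded below exactly when the eigenvalues of $\Lambda$ lie in $[\lambda_1^-,\lambda_1^+]$. Its infimum is then $\tr(\Lambda J)$. So the Lagrangian dual bound is $k_p\lambda_1^+-k_m\lambda_1^-$. In case ii), and in case i) with $k\le m$, Theorem~\ref{thm:optimal} says that no SDP of any size has a better guarantee, for any prescribed spectrum.
\end{remark}

\begin{remark}
The theorems concern one SDP for all $M$, as in \eqref{eq:fantope}. They do not restrict methods that first factorize $M$, such as the Riemannian method of \cite{TS24} with the metric defined by $M$. Also, it is essential that the condition number of $M$ is unrestricted. The semidefinite bound $\lambda_{\min}(M)\,\phi_{A,J}(I)$ is within a factor $\lambda_{\max}(M)/\lambda_{\min}(M)$ of $\phi_{A,J}(M)$.
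\end{remark}

\section{Linear response and symplectic eigenvalues}\label{sec:appl}

For $K,M\in\SPD(n)$, let $\omega_k(K,M)$ be the sum of the square roots of the $k$ smallest eigenvalues of $KM$. These square roots are the $k$ smallest positive eigenvalues of the LREVP. By \eqref{eq:KV},
\[
\omega_k(K,M)=\phi_{G,I_k}(\diag(K,M)),\qquad G=\begin{bmatrix}0&I_n\\I_n&0\end{bmatrix}.
\]
We define sdr functions of the pair $(K,M)$ as in \eqref{eq:sdr}. Theorem~\ref{thm:main} leaves open whether an SDP can exploit the block diagonal structure. The next theorem shows that it cannot.

\begin{theorem}\label{thm:lrevp}
\begin{itemize}
\item[i)] The functions $\omega_1$ and $\omega_n$ are sdr.
\item[ii)] If $1<k<n$, there are no sdr function $g$ and $\gamma>0$ with $\gamma\omega_k\le g\le\omega_k$.
\item[iii)] If $n\ge2k+1$, then every sdr function $g\le\omega_k$ satisfies
\[
\inf_{\det L\ne0}g(L^TKL,L^{-1}ML^{-T})\le k\,\omega_1(K,M)\qquad\text{for all }K,M\in\SPD(n).
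\]
\end{itemize}
\end{theorem}
\begin{proof}
i) This follows from Lemma~\ref{lem:easy}.

ii) Suppose that $g$ and $\gamma$ exist. Extended by $-\infty$ to matrices that are not block diagonal, $g$ is a semidefinite bound for $\phi_{G,I_k}$. Let $\cB\subset\mathrm O_G$ consist of the matrices $\diag(L,I_{n-3},L^{-T},I_{n-3})$, where $L$ is $3\times3$ lower triangular with positive diagonal. This group is triangular and preserves the block structure. Set
\[
K_0=\diag(1,0,1,0_{k-2},I_{n-k-1}),\qquad \bar M=\diag(K_0,K_0),\qquad M_\nu=\bar M+\nu^{-1}I.
\]
Since $K_0$ has only $k-1$ zero eigenvalues, $g(B^TM_\nu B)\ge\gamma$ for all $B\in\cB$. Let
\[
U_0=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad V_0=\begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix},\qquad
\bar X=\frac1{\sqrt2}\begin{bmatrix}\diag(U_0,E)\\ \diag(V_0,E)\end{bmatrix}\in\iSt_{G,I_k},
\]
where $E$ consists of the first $k-2$ columns of $I_{n-3}$. For $a,b>0$ and real $x,y,z$, we have
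\[
L=\begin{bmatrix}a&0&0\\-ax&1&0\\z&y&1/b\end{bmatrix},\qquad
LU_0=\begin{bmatrix}a&0\\-ax&1\\z&y\end{bmatrix},\qquad
L^{-T}V_0=\begin{bmatrix}w&x\\-by&1\\b&0\end{bmatrix},
\]
where $w$ is determined by
\[
q:=aw+bz+abxy-1=0 .
\]
Restricting the conclusion of Proposition~\ref{prop:limit} to these matrices gives
\[
F:=a^2+b^2+x^2+y^2+z^2+w^2-2\gamma=\sum_\nu h_\nu^2,\qquad h_\nu\in\R[a^{\pm1/e},b^{\pm1/e},x,y,z].
\]

Let $h$ be one of the $h_\nu$, so that $h^2\le F$. After substituting for $w$, the function $F$ is quadratic in $(x,z)$ when the other variables are fixed, and likewise in $(y,z)$. So $h$ is affine in each of these pairs and involves only the monomials $1,x,y,z,xy$. Eliminating $xy$ by means of $q=0$, we can write
\[
h=c_0+c_1x+c_2y+c_3z+c_4w,\qquad c_i\in\R[a^{\pm1/e},b^{\pm1/e}].
\]
For fixed $(a,b)$, each coordinate axis of $\R^4$ is an asymptotic direction of the hypersurface $q=0$. For the $x$-axis take $y=z=0$, and for the $y$-axis take $x=z=0$. For the other two, let $x=y\to\infty$ with $w=0$ or $z=0$. Therefore $h^2\le F$ implies $|c_i|\le1$ for $i=1,\dots,4$. A Laurent polynomial that is bounded on the positive quadrant is constant, so $c_1,\dots,c_4$ are constants.

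Now regard $x,y,z,w$ as independent. The polynomial $F-\sum h_\nu^2$ has degree at most two in these variables and vanishes where $q=0$. So it equals $\lambda(a,b)\,q$ for a scalar $\lambda(a,b)$. Its coefficient of $xy$ is a constant $\kappa$, whence $\lambda=\kappa/(ab)$. Thus $F-\kappa q/(ab)\ge0$ on all of $\R^4$. At $x=y=z=0$ and $w=\kappa/(2b)$, this reads
\[
a^2+b^2-2\gamma-\frac{\kappa^2}{4b^2}+\frac{\kappa}{ab}\ge0\qquad\text{for all }a,b>0.
\]
Letting $b\to0$ with $a$ fixed forces $\kappa=0$. Letting $a,b\to0$ then gives $\gamma\le0$, a contradiction.

iii) There is a nonsingular $L$ for which $L^TKL$ and $L^{-1}ML^{-T}$ are the same diagonal matrix $\Lambda$, with nondecreasing diagonal. So we may assume $K=M=\Lambda$. Let $A=\diag(I_{k+1},-I_{n-k-1})$ and $\tilde g(N)=g(N,ANA)$. The eigenvalues of $NANA$ are the squares of those of the pencil $(N,A)$. Hence $\omega_k(N,ANA)\le\phi_{A,I_k}(N)$, and $\tilde g$ is a semidefinite bound for $\phi_{A,I_k}$. For $Q\in\OA$, we have $AQ^T\Lambda QA=Q^{-1}\Lambda Q^{-T}$. Since $n-k-1\ge k$, the claim follows from Theorem~\ref{thm:optimal}.i) applied to $\tilde g$ at $\Lambda$.
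\end{proof}

Finally, let $\Omega=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. The symplectic eigenvalues $0<d_1\le\dots\le d_n$ of $H\in\SPD(2n)$ are defined by the condition that $\Omega H$ has the eigenvalues $\pm\mathrm id_j$.

\begin{corollary}
The function $d_1+\dots+d_k$ on $\SPD(2n)$ is sdr for $k\in\{1,n\}$. For $1<k<n$, no sdr function approximates it within a constant factor.
\end{corollary}
\begin{proof}
The symmetric pencil $\left(\diag(H,H),\left[\begin{smallmatrix}0&-\Omega\\ \Omega&0\end{smallmatrix}\right]\right)$ has the eigenvalues $\pm d_j$, each twice. So the first claim follows from Lemma~\ref{lem:easy}. For $H=\diag(K,M)$, we have $d_1+\dots+d_k=\omega_k(K,M)$. So the second claim follows from Theorem~\ref{thm:lrevp}.ii).
\end{proof}

\section{Conclusion}

We determined for which inertias trace minimization on the indefinite Stiefel manifold has a semidefinite formulation. For all other inertias, no SDP comes within a constant factor of the optimal value, although that value is a sum of eigenvalues of a definite pencil. The same holds for linear response and symplectic eigenvalues, already for two eigenvalues out of three. Thus the Riemannian treatment of Ky Fan's principle extends to indefinite constraints, while its semidefinite treatment in general does not.

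We also found the optimal guarantee for definite $J$ in all dimensions, and for general $J$ when $k<\min(p,m)$. We have not determined it for the remaining non-representable cases with indefinite $J$, or for the LREVP with $1<k<n\le2k$. Another open question is how the size of an approximating SDP must grow with a bound on the condition number of $M$.

\end{document}
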